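# Optimal Accuracy and Gradient Complexity for Privacy-Preserving Nonconvex Sparse Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private (DP) empirical risk minimization under a cardinality constraint, for Lipschitz losses whose average is restricted strongly convex and restricted smooth. Utility bounds for private hard thresholding lose a polynomial in the condition number $\kappa$ and a logarithm of the sample size $n$. We give two stochastic methods that avoid both losses. The first, DP-AMD-HT, is a restarted accelerated mirror descent. It needs neither convexity nor smoothness of the individual losses. The second, DP-VRMD-HT, uses variance reduction for smooth losses and makes a constant number of passes over the data. Both extend to pure DP. In high dimension, above an explicit sample size threshold, we prove that their error is minimax optimal up to an absolute constant. We also determine how many gradient evaluations this error requires: for nonsmooth losses at each fixed $\kappa\ge3$, and for smooth losses uniformly over a polynomial range of condition numbers.

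*Keywords:* Sparse learning, differential privacy, oracle complexity

## 1. Introduction

Sparse models are often fitted to sensitive records by solving

$$\min_{x\in\mathcal X} f(x):=\frac1n\sum_{z\in S} f_z(x)\quad\text{subject to}\quad \|x\|_0\le k, \tag{1}$$

where $S$ is a dataset of $n$ records and $\mathcal X\subset\mathbb R^d$ is a ball. Each loss $f_z$ is $l$-Lipschitz. The average $f$ has curvature between $\rho$ and $L=\kappa\rho$ along sparse directions.

Wang and Gu [25] made hard thresholding (HT) private by perturbing full gradients. Liang, Tong, Ding, Pan and Bi [18] proposed the stochastic variants DP-SGD-HT and DP-SCSG-HT, aiming at the same accuracy for less computation. Their work leaves open both the best possible error and the least computation that attains it. We address both questions.

Put $\Lambda=\log(ed/k)$ and $\Gamma=\log(n/\delta)$, with $\Gamma=\infty$ when $\delta=0$. Define

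$$\alpha^2=\frac{k\,\Gamma\min\{\Lambda,\Gamma\}}{n^2\epsilon^2},\qquad 
\alpha_*^2=\frac{k\min\{\Gamma,k\Lambda\}\min\{\Lambda,\Gamma\}}{n^2\epsilon^2}.$$

The two quantities agree unless $\delta<ne^{-k\Lambda}$. Our $(\epsilon,\delta)$-DP algorithms return a $k$-sparse $\hat x$ such that, for every $k$-sparse $x^*\in\mathcal X$,

$$E\|\hat x-x^*\|^2\le \frac{C}{\rho^2}\Big(\|\mathcal H_k(\nabla f(x^*))\|^2+l^2\alpha^2\Big). \tag{2}$$

Here $\mathcal H_k$ keeps the $k$ entries of largest magnitude, and $C$ is an absolute constant.

**Table 1.** Comparison with earlier methods. The privacy error is in units of $l^2k/(\rho n\epsilon)^2$. The sparsity level is the one at which curvature is assumed. The errors of [18] are as claimed there, with $\kappa$ made explicit (see Remark 4.5). Earlier complexities are for fixed $\kappa$, with batch sizes $b$ and $B$.

| Algorithm | Sparsity level | Privacy error | Gradient evaluations |
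|---|---|---|---|
| DP-GD-HT [25] | $\mathrm{poly}(\kappa)k$ | $\mathrm{poly}(\kappa)\log d\,\log\frac1\delta\,\log n$ | $n\log n$ |
| DP-SGD-HT [18] | $\kappa^2k$ | $\kappa^2\log\frac1\delta\,\log n$ | $b\log n$ |
| DP-SCSG-HT [18] | $\kappa^4k$ | $\kappa^4\log\frac1\delta\,\log n$ | $B\log n$ |
| DP-AMD-HT | $\kappa k$ | $\Gamma\min\{\Lambda,\Gamma\}$ | $n\epsilon\kappa^{1/4}+n\sqrt\kappa\log\big(1+\frac1{n\sqrt\kappa\alpha^2}\big)$ |
| DP-VRMD-HT (smooth $f_z$) | $\kappa k$ | $\Gamma\min\{\Lambda,\Gamma\}$ | $\min\{n,\ n\epsilon+\alpha^{-2}\}$ |

We prove the following.

- DP-AMD-HT attains (2), which contains no condition number and no factor from the number of iterations (Theorem 4.4). Its output is $k$-sparse, whereas the outputs in [18] have at least order $\kappa^2k$ nonzero entries.
- If the losses are $\beta$-smooth and $\alpha\le c(\rho/\beta)^3$, DP-VRMD-HT attains (2) with $O(n)$ gradient evaluations or fewer (Theorem 5.3).
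- For $d\ge n$, both results hold with $\alpha_*$ in place of $\alpha$, including at $\delta=0$ (Theorem 5.4).
- For $d\ge n$, $\delta\le n^{-2}$ and $n\epsilon\ge Ck\min\{\Lambda,\Gamma\}$, the error $l^2\alpha_*^2/\rho^2$ is optimal. So are the gradient complexity of DP-VRMD-HT and, for fixed $\kappa\ge3$, that of DP-AMD-HT (Corollary 6.3).

Section 2 reviews earlier work and Section 3 fixes the setting. Sections 4 and 5 analyze the two algorithms. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Related work

### 2.1. Differential privacy

**Definition 1** ([10]). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal M(S)\in O]\le e^\epsilon\,\mathbb P[\mathcal M(S')\in O]+\delta$ for all events $O$ and all datasets $S,S'$ that differ in one record.

DP is preserved by post-processing, and both parameters add under adaptive composition [10].

The closest results to ours are [18, 25]. Cai, Wang and Zhang [6] treat sparse statistical models through coordinatewise gradient bounds, where the privacy error is quadratic in $k$. Chen, Sridharan and Steurer [9] give an efficient pure DP estimator of a sparse Gaussian mean, with a privacy cost optimal up to logarithms. Ghazi et al. [12] assume sparse gradients, which we do not.

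For smooth convex problems without sparsity, Menart and Nikolov [21] determine the private gradient complexity up to logarithms. Their bound is a sum of a privacy term and a sampling term, as ours are. They also tune the batch size of DP-SGD in a similar way.

Several of our privacy tools are borrowed. Thresholding to avoid dependence on the dimension goes back to [15], and a streaming version appears in [8]. Private localization is used in [11]. Noise proportional to the size of gradient differences is used in [4]. Passing to pure DP by random mixing is studied in [20].

### 2.2. Optimization methods

Multistage stochastic methods for sparse problems are due to [2], and to [14] with thresholding between stages. Our inner iteration is the accelerated scheme of [16], and our snapshots follow SCSG [17]. Private mirror descent with $\ell_p$ regularizers appears in [3]. Bounding the effect of Gaussian noise by the trace of a Hessian is familiar from [1]. Without privacy, sparsity of order $\kappa k$ is attained in [5], and [19] gives conditional hardness for sublinear powers of $\kappa$.

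Our mirror map is the sum of a Euclidean part and an $\ell_p$ part. The Euclidean part absorbs the sampling noise and the smoothness term. The $\ell_p$ part absorbs the privacy noise. The same function, used as a penalty, offsets the nonconvexity of $f$ along dense directions. Noise is therefore averaged over a whole stage before any thresholding of the iterate, which removes $\kappa$ from the error.

## 3. Preliminaries

**Notations.** The symbols $C$ and $c$ denote positive absolute constants, which we have not optimized. The Euclidean norm is $\|\cdot\|$, the standard basis is $\{\mathbf e_j\}$, and $\pi_V$ zeroes the coordinates outside $V$. The Bregman remainder of a function $F$ is $\mathcal B_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$. Put

$$\|v\|_{(k)}=\|\mathcal H_k(v)\|,\qquad \|u\|_\star^2=\|u\|^2+\|u\|_1^2/k .$$

Entries of $v$ outside its top $k$ have magnitude at most $\|v\|_{(k)}/\sqrt k$, so

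$$|\langle v,u\rangle|\le\sqrt2\,\|v\|_{(k)}\|u\|_\star. \tag{3}$$

We fix a $k$-sparse $x^*\in\mathcal X$ and write $\zeta=\|\nabla f(x^*)\|_{(k)}$. The algorithms do not know $\zeta$. As in [18], complexity is the number of evaluations of a pair $(f_z(x),\nabla f_z(x))$.

### 3.1. Assumptions

A Lipschitz function cannot be strongly convex along an entire line. We therefore impose the assumptions of [18] on $\mathcal X=\{x:\|x\|\le R\}$.

**Assumption 1.** For every possible record $z$, the loss $f_z$ is continuously differentiable and $\|\nabla f_z\|\le l$ on $\mathcal X$.

**Assumption 2.** For some integer $s\ge4\cdot10^5\kappa k$ and all $x,y\in\mathcal X$ with $\|x-y\|_0\le s$,
$$\tfrac\rho2\|x-y\|^2\le\mathcal B_f(x,y)\le\tfrac L2\|x-y\|^2 .$$

**Assumption 3** (used only where stated). For every possible record $z$, the gradient $\nabla f_z$ is $\beta$-Lipschitz on $\mathcal X$. In this case we take $L\le\beta$ and put $\bar\kappa=\beta/\rho$.

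Privacy never relies on Assumption 2. Comparing the gradients at $\pm R\mathbf e_1$ shows that $R\le l/\rho$. Hence $\hat x=0$ satisfies (2) when $\alpha\ge1$.

Throughout, $n\ge3$ and $0<\epsilon\le1$. Until Section 5.4 we take $0<\delta<1$ and $\alpha<1$. Note that $\Gamma\ge\log n\ge1$ and $\alpha\ge1/(n\epsilon)$.

### 3.2. Two geometric lemmas

The first lemma is Maurey's sampling argument, in the form of Oliveira's transfer principle [22].

**Lemma 3.1.** *Under Assumption 2, let $\tau=L/(s-1)$. For all $x,y\in\mathcal X$,*
$$\tfrac\rho2\|x-y\|^2-\tfrac\tau2\|x-y\|_1^2\le\mathcal B_f(x,y)\le\tfrac L2\|x-y\|^2+\tfrac\tau2\|x-y\|_1^2 .$$

*Proof.* Mollification preserves Assumption 2 on a slightly smaller ball, and the conclusion passes to the limit. So we may assume $f\in C^2$.

Let $Q$ be $\nabla^2f-\rho\mathbf I$ or $L\mathbf I-\nabla^2f$ at an interior point. Its quadratic form is nonnegative on $s$-sparse vectors, and $Q_{jj}\le L$. Given $v\ne0$, let $\tilde v$ be the average of $s$ independent vectors, each equal to $\|v\|_1\operatorname{sign}(v_j)\mathbf e_j$ with probability $|v_j|/\|v\|_1$. Then
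$$0\le E\,\tilde v^\top Q\tilde v\le(1-1/s)\,v^\top Qv+L\|v\|_1^2/s .$$
Thus $v^\top Qv\ge-\tau\|v\|_1^2$. Integrate along the segment from $y$ to $x$. □

Let $D=d$ if $\Lambda\le\Gamma$, and $D=kn^4$ otherwise. Put $q=2+\log(D/k)$ and $p=q/(q-1)$. Then $q\le6\min\{\Lambda,\Gamma\}$ and $(D/k)^{2/q}\le e^2$. Define
$$h(u)=\tfrac12k^{2/q-1}\|u\|_p^2,\qquad \psi(u)=\tfrac12\|u\|^2+h(u).$$
The convex conjugate of $h$ is $h^*(y)=\frac12k^{1-2/q}\|y\|_q^2$.

**Lemma 3.2.**

*(a) If $\|u\|_0\le2k$, then $\psi(u)\le\frac32\|u\|^2$ and $\|u\|_\star^2\le3\|u\|^2$.*

*(b) If $\|u\|_0\le D$, then $\|u\|_\star^2\le15\psi(u)$.*

*(c) If $|V|\le D$ and $\xi\sim N(0,\sigma^2\mathbf I)$, then $E\,h^*(y+\pi_V\xi)\le h^*(y)+4kq\sigma^2$ for every $y$.*

*Proof.* Hölder's inequality gives $\|u\|_p^2\le(2k)^{1-2/q}\|u\|^2$ and $\|u\|_1^2\le2k\|u\|^2$ in (a). In (b) it gives $\|u\|_1^2/k\le2(D/k)^{2/q}h(u)\le2e^2h(u)$.

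For (c), $h^*$ is $C^1$ and has a bounded Hessian away from $0$. For $y\neq0$, Hölder's inequality gives
$$\sum_{j\in V}\partial_j^2h^*(y)\le k^{1-2/q}(q-1)\frac{\sum_{j\in V}|y_j|^{q-2}}{\|y\|_q^{q-2}}\le k^{1-2/q}qD^{2/q}\le e^2kq .$$
By the heat equation, the derivative of $E\,h^*(y+\pi_V\xi)$ with respect to $\sigma^2$ is at most $e^2kq/2\le4kq$. □

## 4. The DP-AMD-HT

The method consists of a private oracle, a stage of accelerated mirror descent (AMD), and a restart schedule. A stage of length $T$ uses the weights
$$a_t=\frac{2t}{T(T+1)},\qquad A_t=\sum_{i\le t}a_i .$$
Thus $A_T=1$ and $\sum_ta_t^2\le2/T$. Put $\mu=\rho/256$ and $T_0=\lceil\sqrt{8L/\mu}\rceil=O(\sqrt\kappa)$. Let $C_0$ be a sufficiently large absolute constant.

**Algorithm 1: private oracle** with parameters $(l,T,b,\epsilon_0,V_0)$, where $|V_0|\le k$.

1. Set $\sigma=C_0l\sqrt{T\Gamma}/(n\epsilon_0)$, $\nu=\sigma\sqrt{2/T}$ and $\lambda=5\nu\sqrt\Gamma$. If $\Lambda\le\Gamma$, replace $V_0$ by $[d]$.
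2. For $t=1,\dots,T$, receive a query $\phi_t$ that maps records to vectors of norm at most $l$, and do the following.
   - Let $g_t$ be the mean of $\phi_t$ over a fresh uniformly random set of $b$ records.
   - Draw independent $\xi_t,\xi_t'\sim N(0,\sigma^2\mathbf I)$. Put $G_t=\sum_{i\le t}a_ig_i$ and $W_t=\sum_{i\le t}a_i\xi'_i$.
   - Set $V_t=V_{t-1}\cup\{j:|G_{t,j}|>\lambda\text{ and }|G_{t,j}+W_{t,j}|>2\lambda\}$.
   - Answer $\hat g_t=\pi_{V_t}(g_t+\xi_t)$.

**Algorithm 2: one stage** from a $k$-sparse center $w\in\mathcal X$.

1. Set $x_0=w$ and $u_0=0$.
2. For $t=1,\dots,T$:
   - Set $y_t=\big(A_{t-1}x_{t-1}+a_t(w+u_{t-1})\big)/A_t$ and obtain an estimate $\hat g_t$ of $\nabla f(y_t)$.
   - Set $u_t=\arg\min_{u:\,w+u\in\mathcal X}\{a_t\langle\hat g_t,u\rangle+a_t\mu\psi(u)+\mu\mathcal B_\psi(u,u_{t-1})\}$.
   - Set $x_t=\big(A_{t-1}x_{t-1}+a_t(w+u_t)\big)/A_t$.
3. Return $w^+=\mathcal H_k(x_T)$.

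**Algorithm 3: DP-AMD-HT.**

1. Set $w=0$ and $J=\lceil\log_2(1/\alpha)\rceil$.
2. For $i=J-1,\dots,0$, put $\alpha_i=2^i\alpha$, $\epsilon_i=2^{-i-1}\epsilon$ and
$$T_i=\min\{T_0,\lceil\alpha_i^{-2}\rceil\},\qquad b_i=\min\Big\{n,\Big\lceil\max\Big(\frac1{T_i\alpha_i^2},\frac{n\epsilon_i}{\sqrt{T_i}}\Big)\Big\rceil\Big\}.$$
Replace $w$ by the output of a stage of length $T_i$. The stage sends the queries $\phi_t(z)=\nabla f_z(y_t)$ to a new oracle with parameters $(l,T_i,b_i,\epsilon_i,\operatorname{supp}w)$.
3. Return $\hat x=w$.

The update of $u_t$ is an explicit strongly convex program that does not access the data.

We record two facts about the oracle. First, $\lambda\ge l/n$. The vector $\sum_ta_t|g_t|$, with absolute values taken coordinatewise, has norm at most $l$ and dominates every $|G_t|$. So at most $n^2$ coordinates are ever added to $V_0$, and $|V_T|\le D$. Second,

$$kq\nu^2+\mathbb I(\Lambda>\Gamma)\,k\lambda^2\le Cl^2\alpha^2\epsilon^2/\epsilon_0^2. \tag{4}$$

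### 4.1. Differential Privacy Guarantee of the DP-AMD-HT

**Theorem 4.1.** *Suppose $\frac1{2n}\le\epsilon_0\le1$, $T\le n^2$ and $n\epsilon_0/\sqrt T\le b\le n$. Then Algorithm 1 is $(\epsilon_0,\frac\delta{2n})$-DP for adaptively chosen queries. Under Assumption 1, Algorithm 3 is $(\epsilon,\delta)$-DP.*

*Proof.* Fix datasets $S,S'$ that differ at index $i$.

**Part I.** Consider the ideal mechanism that releases $(g_t+\xi_t,\,g_t+\xi_t')$ at every step. We show that it is $(\epsilon_0,e^{-7\Gamma})$-DP. In this part $C$ and $c$ do not depend on $C_0$.

Generate a batch as follows. Draw $b-1$ distinct indices other than $i$, and one further index $i'\ne i$. Complete the batch with $i$ with probability $\theta=b/n$, and with $i'$ otherwise. We may reveal the drawn indices, since their law is the same for both datasets. If $b=n$, use the zero vector in place of the query value at $i'$.

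Condition on these indices and on the past. After an affine map common to both datasets, the release is
$$Y\sim(1-\theta)N(0,\mathbf I)+\theta N(v,\mathbf I)$$
under $S$. Under $S'$ it has the same form with some $v'$ in place of $v$. Here $\|v\|,\|v'\|\le\omega:=3l/(b\sigma)$, and
$$\omega\le\frac3{C_0\sqrt\Gamma},\qquad\theta\omega=\frac{3\epsilon_0}{C_0\sqrt{T\Gamma}}.$$

Let $U=\langle v,Y\rangle-\|v\|^2/2$, and define $U'$ likewise. The privacy loss of the step is $Z_t=F(U)-F(U')$, where $F(r)=\log(1-\theta+\theta e^r)$. We have $0\le F'(r)\le\min\{1,\theta\max(1,e^r)\}$. Each of $|U|$ and $|U'|$ is at most $\frac32\omega^2$ plus the absolute value of a centered Gaussian of variance at most $\omega^2$.

Put $\tilde Z_t=F(U\wedge1)-F(U'\wedge1)$. Then $|\tilde Z_t|\le e\theta(|U|+|U'|)$. Hence, conditionally and under $S$, the centered variable $\tilde Z_t-E\tilde Z_t$ is sub-Gaussian with variance proxy $C\theta^2\omega^2$.

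Bounding the KL divergence by the $\chi^2$ divergence gives
$$EZ_t\le E_{Y\sim N(0,\mathbf I)}\frac{\theta^2(e^U-e^{U'})^2}{1-\theta+\theta e^{U'}}\le\theta^2E_{Y\sim N(0,\mathbf I)}\big[(U-U')^2e^{2|U|+3|U'|}\big]\le C\theta^2\omega^2 .$$
Also $\tilde Z_t\le Z_t+(U'-1)_+$, and $E(U'-1)_+\le Ce^{-c/\omega^2}$. For large $C_0$, the conditional means of the $\tilde Z_t$ therefore sum to at most
$$C\epsilon_0^2/C_0^2+Cn^2e^{-cC_0^2\Gamma}\le\epsilon_0/2 .$$

Finally, $Z_t\le\tilde Z_t$ unless $U>1$. Azuma's inequality for sub-Gaussian increments and a union bound yield
$$\mathbb P\Big[\sum_tZ_t>\epsilon_0\Big]\le C(T+1)e^{-cC_0^2\Gamma}\le e^{-7\Gamma}.$$
This tail bound on the privacy loss proves the claim.

**Part II.** Let $\mathcal C_t$ be the set of coordinates $j$ such that $|\phi_r(z)_j|>\lambda$ for some $r\le t$ and some $z\in S\cup S'$. Then $|\mathcal C_T|\le T(n+1)n^2$. Moreover, $|G_{t,j}|>\lambda$ implies $j\in\mathcal C_t$.

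Define a hybrid oracle by replacing the test $|G_{t,j}|>\lambda$ with the test $j\in\mathcal C_t$. For the fixed pair $S,S'$, the hybrid is the same post-processing of the ideal mechanism on both inputs.

Run the hybrid and Algorithm 1 with the same input and randomness. They agree unless, in the hybrid run, some $j\in\mathcal C_T$ has $\max_t|W_{t,j}|>\lambda$. The hybrid does not consult $W_{\cdot,j}$ before $j$ enters $\mathcal C_t$. So the event $j\in\mathcal C_T$ is independent of $W_{\cdot,j}$. By the Gaussian maximal inequality, the runs disagree with probability at most
$$2T(n+1)n^2e^{-\lambda^2/(2\nu^2)}\le3e^{-7\Gamma}.$$

Thus Algorithm 1 is $(\epsilon_0,\delta_0)$-DP with $\delta_0=(1+3(1+e))e^{-7\Gamma}\le e^{-\Gamma}/2=\delta/(2n)$.

In Algorithm 3 we have $\epsilon_i\ge\alpha\epsilon/2\ge1/(2n)$, $T_i\le n^2$, $J\le n$ and $\sum_i\epsilon_i\le\epsilon$. Composition completes the proof. □

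### 4.2. Convergence Guarantee of the DP-AMD-HT

We first bound the progress of a stage for arbitrary gradient estimates. Write
$$u^*=x^*-w,\qquad\Delta_t=u_t-u_{t-1},\qquad e_t=\nabla f(y_t)-\hat g_t,\qquad M=\sum_ta_t\|u_t\|_\star^2 .$$

The support of $u_t$ lies in the union of the supports of $w,\hat g_1,\dots,\hat g_t$. Indeed, by induction, zeroing any other nonzero coordinate preserves feasibility and decreases the objective that defines $u_t$.

**Lemma 4.2.** *Under Assumptions 1 and 2, if every $u_t$ is $D$-sparse, then*
$$32\mu\|w^+-x^*\|^2\le4\mu\|u^*\|^2-\frac\mu{30}M+\frac{60\zeta^2}\mu+\frac{8l^2}{\mu T}\mathbb I(T<T_0)+\mathcal R, \tag{5}$$
*where*
$$\mathcal R=\sum_t\Big[a_t\langle e_t,u_t-u^*\rangle-\frac\mu4\|\Delta_t\|^2-\mu\mathcal B_h(u_t,u_{t-1})\Big].$$

*Proof.* Expanding $f$ around $y_t$ gives the identity
$$\begin{aligned}A_tf(x_t)-A_{t-1}f(x_{t-1})-a_tf(x^*)={}&a_t\langle\nabla f(y_t),u_t-u^*\rangle+A_t\mathcal B_f(x_t,y_t)\\&-A_{t-1}\mathcal B_f(x_{t-1},y_t)-a_t\mathcal B_f(x^*,y_t).\end{aligned} \tag{6}$$
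The left sides sum to $f(x_T)-f(x^*)$.

*The linear terms.* The optimality condition for $u_t$ gives
$$a_t\langle\hat g_t,u_t-u^*\rangle\le a_t\mu\big(\psi(u^*)-\psi(u_t)\big)+\mu\big[\mathcal B_\psi(u^*,u_{t-1})-\mathcal B_\psi(u^*,u_t)-\mathcal B_\psi(u_t,u_{t-1})\big].$$
Sum over $t$ and use $\mathcal B_\psi(u^*,0)=\psi(u^*)$. By Lemma 3.2(a,b),
$$\sum_ta_t\langle\nabla f(y_t),u_t-u^*\rangle\le3\mu\|u^*\|^2-\frac\mu{15}M-\frac\mu4\sum_t\|\Delta_t\|^2+\mathcal R. \tag{7}$$

*The remainders.* We have $x_t-y_t=\frac{a_t}{A_t}\Delta_t$ and $x_{t-1}-y_t=\frac{a_t}{A_t}(x_{t-1}-w-u_{t-1})$. If $T\ge T_0$, then Lemma 3.1 and $a_t^2/A_t\le4/T^2$ give
$$A_t\mathcal B_f(x_t,y_t)\le\tfrac\mu4\|\Delta_t\|^2+\tfrac\tau2a_t\|\Delta_t\|_1^2 .$$
If $T<T_0$, we use Assumption 1 instead:
$$A_t\mathcal B_f(x_t,y_t)\le2la_t\|\Delta_t\|\le\tfrac\mu4\|\Delta_t\|^2+4l^2a_t^2/\mu .$$
By Lemma 3.1, the last two terms of (6) total at most
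$$\tfrac\tau2a_t\big(\|x_{t-1}-w-u_{t-1}\|_1^2+\|y_t-x^*\|_1^2\big).$$

The weighted Hardy inequality [13, Theorem 332] states that $\sum_ta_t\big(A_t^{-1}\sum_{i\le t}a_ir_i\big)^2\le4\sum_ta_tr_t^2$ for $r_t\ge0$. We have $x_t-w=A_t^{-1}\sum_{i\le t}a_iu_i$, and $a_t\le2a_{t-1}$ for $t\ge2$. Hence
$$\sum_ta_t\|u_{t-1}\|_\star^2\le2M,\qquad\sum_ta_t\|x_{t-1}-w\|_\star^2\le8M,\qquad\sum_ta_t\|y_t-w\|_\star^2\le10M. \tag{8}$$
All the $\ell_1$ terms above therefore sum to at most $\tau k(23M+\|u^*\|_\star^2)$. With (6) and (7), this gives
$$f(x_T)-f(x^*)\le3\mu\|u^*\|^2-\frac\mu{15}M+\tau k\big(23M+\|u^*\|_\star^2\big)+\frac{8l^2}{\mu T}\mathbb I(T<T_0)+\mathcal R. \tag{9}$$

*From values to distances.* Let $v=x_T-x^*$, so that $\|v\|_\star^2\le2(M+\|u^*\|_\star^2)$. Apply Lemma 3.1, inequality (3), and $\sqrt2\zeta\|v\|_\star\le\frac\mu{120}\|v\|_\star^2+60\zeta^2/\mu$. We obtain
$$f(x_T)-f(x^*)\ge\frac\rho2\|v\|^2-\Big(\tau k+\frac\mu{60}\Big)\big(M+\|u^*\|_\star^2\big)-\frac{60\zeta^2}\mu. \tag{10}$$

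Since $w^+$ is a nearest $k$-sparse vector to $x_T$, we have $\|w^+-x^*\|\le2\|v\|$. Thus $\frac\rho2\|v\|^2\ge32\mu\|w^+-x^*\|^2$. The choice of $s$ ensures $24\tau k\le\mu/60$. Combining (9), (10) and Lemma 3.2(a) proves (5). □

**Theorem 4.3.** *Under Assumptions 1 and 2, a stage that uses Algorithm 1 with parameters $(l,T,b,\epsilon_0,\operatorname{supp}w)$ satisfies*
$$E\|w^+-x^*\|^2\le\frac16\|w-x^*\|^2+\frac{C\zeta^2}{\rho^2}+\frac{Cl^2}{\rho^2}\Big(\frac{\mathbb I(T<T_0)}T+\frac{\mathbb I(b<n)}{bT}+\frac{\alpha^2\epsilon^2}{\epsilon_0^2}\Big).$$

*Proof.* Each $u_t$ is supported in $V_t$, so Lemma 4.2 applies. We bound $E\mathcal R$ using the decomposition
$$e_t=(\nabla f(y_t)-g_t)-\pi_{V_t}\xi_t+\pi_{V_t^c}g_t .$$
The noise $\xi_t$ is independent of $V_t$ and of the past. So each of the first two summands has mean-zero inner product with $u_{t-1}-u^*$. For these two we may replace $u_t-u^*$ by $\Delta_t$.

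*Sampling noise.* We have
$$a_t\langle\nabla f(y_t)-g_t,\Delta_t\rangle-\tfrac\mu4\|\Delta_t\|^2\le a_t^2\|\nabla f(y_t)-g_t\|^2/\mu .$$
The expectations sum to at most $2l^2\mathbb I(b<n)/(\mu bT)$.

*Privacy noise.* Put $\eta=-a_t\pi_{V_t}\xi_t/\mu$ and $y=\nabla h(u_{t-1})$. The Fenchel–Young inequality gives
$$\langle\eta,\Delta_t\rangle-\mathcal B_h(u_t,u_{t-1})\le h^*(y+\eta)-h^*(y)-\langle\eta,u_{t-1}\rangle .$$
Multiply by $\mu$ and apply Lemma 3.2(c). The expectations sum to at most $4kq\nu^2/\mu$.

*Suppressed coordinates.* This part vanishes if $\Lambda\le\Gamma$. Otherwise it equals $-\langle\sum_ta_t\pi_{V_t^c}g_t,\,u^*\rangle$. The $j$th coordinate of the sum is $G_{t,j}$ for the last $t\geq 1$ with $j\notin V_t$, and is zero if there is no such $t$. Its magnitude is therefore at most $2\lambda+\max_t|W_{t,j}|$. By Doob's inequality, this has mean at most $2\lambda+2\nu\le3\lambda$. The expected contribution is at most
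$$3\lambda\sqrt{2k}\,\|u^*\|\le\mu\|u^*\|^2+5k\lambda^2/\mu .$$

Insert the three bounds into (5), and use (4) and $5/32\le1/6$. □

### 4.3. The Utility Bound of the DP-AMD-HT

**Theorem 4.4.** *Under Assumptions 1 and 2, the output of Algorithm 3 is $k$-sparse and satisfies (2).*

*Proof.* At stage $i$, the last bracket in Theorem 4.3 is at most $6\alpha_i^2$. Hence
$$E\|\hat x-x^*\|^2\le6^{-J}\frac{l^2}{\rho^2}+\frac C{\rho^2}\sum_{i\ge0}6^{-i}\big(\zeta^2+4^il^2\alpha^2\big).$$
The series converges, and $6^{-J}\le\alpha^2$. □

**Corollary 4.4.1** (Computational Complexity). *The number of gradient evaluations of Algorithm 3 is*
$$O\Big(n\epsilon\kappa^{1/4}+n\sqrt\kappa\,\log\Big(1+\frac1{n\sqrt\kappa\,\alpha^2}\Big)\Big).$$

*Proof.* We have $b_iT_i\le n\epsilon_i\sqrt{T_0}+\min\{nT_0,3\alpha_i^{-2}\}$. For all $X,Y>0$, $\sum_{i\ge0}\min\{X,4^{-i}Y\}\le CX\log(1+Y/X)$. □

**Remark 4.5.** Two features of the bounds stated in [18] need correction.

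First, the proof of Theorem 4.2 there bounds the Gaussian noise on the selected support as if that support were independent of the noise. For a Gaussian $\xi$ and any $y$, symmetry and convexity give $E\|y+\xi\|_{(k)}^2\ge E\|\xi\|_{(k)}^2$. The right side is unbounded in $d$. So the error of DP-SGD-HT must grow with $d$, although the stated bound does not. Our bound (2) stays bounded as $d\to\infty$.

Second, the coefficient of $\zeta^2/\rho^2$ in [18] can be made to decrease with $\kappa$. No private algorithm achieves this. Take $k=1$, $n$ odd and $f_z(x)=\frac\rho2\|x-Rz\|^2$, with the records split as evenly as possible between $\mathbf e_1$ and $\mathbf e_2$. Changing one record moves the solution of (1) by order $R$, while $\zeta\le\rho R$. This instance satisfies Assumption 2 for every $L\ge\rho$.

## 5. The DP-VRMD-HT

We now add Assumption 3 and suppose that $\alpha\le c_0\bar\kappa^{-3}$ for a small absolute constant $c_0$. The variance-reduced mirror descent (VRMD) method below takes only sixteen snapshot gradients.

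Let $\mathsf{Mean}(\phi,l',b,\epsilon_0)$ be the answer of Algorithm 1, with parameters $(l',1,b,\epsilon_0,\emptyset)$, to the single query $\phi$. It is zero if $l'=0$.

**Algorithm 4: DP-VRMD-HT.**

1. Set $w=0$, $J=\lceil\log_2(1/\alpha)\rceil$, $K=16JT_0$, $b=\lceil n\epsilon/K\rceil$ and $B=\min\{n,\lceil n\epsilon+\alpha^{-2}\rceil\}$.
2. Repeat for 16 epochs:
   - Set $\tilde x=w$ and $\tilde g=\mathsf{Mean}(z\mapsto\nabla f_z(\tilde x),\ l,\ B,\ \epsilon/32)$.
   - Update $w$ by $J$ successive stages of length $T_0$, using
$$\hat g_t=\tilde g+\mathsf{Mean}\Big(z\mapsto\nabla f_z(y_t)-\nabla f_z(\tilde x),\ \beta\|y_t-\tilde x\|,\ b,\ \frac\epsilon{2K}\Big).$$
3. Return $\hat x=w$.

For small $c_0$,
$$K\le C\alpha^{-1/6}\log(2/\alpha)\le1/\alpha\le n\epsilon. \tag{11}$$

### 5.1. Differential Privacy Guarantee of the DP-VRMD-HT

**Theorem 5.1.** *Under Assumptions 1 and 3, Algorithm 4 is $(\epsilon,\delta)$-DP.*

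*Proof.* Each query and its norm bound are functions of earlier answers. By (11), there are $K+16\le2n$ oracle calls, each with budget at least $1/(2n)$. The budgets sum to $\epsilon$, and the batch sizes meet the condition of Theorem 4.1. Apply that theorem and compose. □

### 5.2. Convergence Guarantee of the DP-VRMD-HT

**Theorem 5.2.** *Under Assumptions 1–3, an epoch that starts at $\tilde x$ and ends at $\tilde x^+$ satisfies*
$$E\|\tilde x^+-x^*\|^2\le\alpha^{1/8}E\|\tilde x-x^*\|^2+C(\zeta^2+l^2\alpha^2)/\rho^2 .$$

*Proof.* Let $\bar\phi$ be the mean of a query $\phi$ over $S$. We claim that
$$E\|\mathsf{Mean}(\phi,l',b,\epsilon_0)-\bar\phi\|_{(k)}^2\le Cl'^2\Big(\frac{\mathbb I(b<n)}b+\frac{\alpha^2\epsilon^2}{\epsilon_0^2}\Big). \tag{12}$$
The sampling error gives the first term. For the noise, $E\|\pi_{V_1}\xi_1\|_{(k)}^2\le2E\,h^*(\pi_{V_1}\xi_1)\le8kq\sigma^2$ by Lemma 3.2(c). When $\Lambda>\Gamma$, a coordinate with $|g_{1,j}|>3\lambda$ is suppressed only if $|\xi'_{1,j}|>\lambda$, which has probability at most $n^{-2}$. So
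$$E\|\pi_{V_1^c}g_1\|_{(k)}^2\le9k\lambda^2+l'^2/n^2\le10k\lambda^2 .$$
Now (4) proves (12).

Applying (12) to both oracle calls and using (11), we obtain
$$E\|e_t\|_{(k)}^2\le Cl^2\alpha^2+C\beta^2K\alpha\,E\|y_t-\tilde x\|^2 .$$

When $\Lambda>\Gamma$, each $u_t$ has at most $k+(T_0+1)n^2\le D$ nonzero entries. So Lemma 4.2 applies in both cases. By (3) and Young's inequality,
$$\mathcal R\le\frac\mu{60}\big(M+3\|u^*\|^2\big)+\frac{60}\mu\sum_ta_t\|e_t\|_{(k)}^2 .$$
By (8), $\sum_ta_t\|y_t-\tilde x\|^2\le20M+4\|u^*\|^2+4\|\tilde x-x^*\|^2$. Consequently
$$E\mathcal R\le\frac\mu{60}E\big(M+3\|u^*\|^2\big)+\frac{Cl^2\alpha^2}\mu+\mu\eta\,E\big(M+\|u^*\|^2+\|\tilde x-x^*\|^2\big),$$
where $\eta=C\bar\kappa^2K\alpha\le C\alpha^{1/6}\log(2/\alpha)$.

For small $c_0$ we have $\eta\le\alpha^{1/8}\le1/60$. The terms in $M$ are then absorbed by the negative term in (5), and
$$E\|w^+-x^*\|^2\le\frac16E\|w-x^*\|^2+\frac{\alpha^{1/8}}{32}E\|\tilde x-x^*\|^2+\frac{C(\zeta^2+l^2\alpha^2)}{\rho^2}.$$
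Iterate this over the $J$ stages and use $6^{-J}\le\alpha^2$. □

### 5.3. The Utility Bound of the DP-VRMD-HT

**Theorem 5.3.** *Suppose Assumptions 1–3 hold and $\alpha\le c_0\bar\kappa^{-3}$. Then Algorithm 4 returns a $k$-sparse vector satisfying (2), using $O(\min\{n,\ n\epsilon+\alpha^{-2}\})$ gradient evaluations.*

*Proof.* Apply Theorem 5.2 sixteen times, starting from $\|x^*\|^2\le l^2/\rho^2$. By (11), the number of evaluations is at most $16B+2Kb\le16B+4n\epsilon$. □

### 5.4. Extension to Pure Differential Privacy

**Theorem 5.4.** *Let $d\ge n$ and $0\le\delta<1$. There are $(\epsilon,\delta)$-DP algorithms for which Theorem 4.4, Corollary 4.4.1 and Theorem 5.3 hold with $\alpha_*$ in place of $\alpha$, after a change of absolute constants.*

*Proof.* Only the case $\Gamma>k\Lambda$ needs proof. There $\alpha_*=k\Lambda/(n\epsilon)\ge k/d$. We may assume that $\alpha_*$ is below a small absolute constant, since otherwise we output $0$. Note that $k\Lambda\ge\log(ed)\ge\log n$.

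Run either algorithm with privacy parameters $\epsilon/2$ and $\delta'=ne^{-C_1k\Lambda}$, where $C_1$ is a large absolute constant. Its value of $\alpha$ is then $2\sqrt{C_1}\,\alpha_*$. Round the output toward zero on the grid of mesh $\alpha_*R/\sqrt k$. The result is described by an integer vector $m$ with $\|m\|_0\le k$ and $\|m\|_1\le k/\alpha_*$.

With probability $\alpha_*^2$, replace $m$ by a data-independent draw. This draw picks a uniform $k$-subset of the coordinates and fills it with independent integers, whose probabilities are proportional to $e^{-\alpha_*|m_j|}$. Rescale and project onto $\mathcal X$. Rounding and replacement cost a constant factor plus $O(\alpha_*^2R^2)$ in mean squared error.

On every dataset, each possible rounded vector now has probability at least
$$\alpha_*^2\binom dk^{-1}\Big(\frac{\alpha_*}{3e}\Big)^k\ge e^{-Ck\Lambda}.$$
Since $\epsilon\ge1/n$, this is at least $2\delta'/\epsilon$ for large $C_1$. Its probabilities $P,P'$ on adjacent datasets therefore satisfy
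$$P\le e^{\epsilon/2}P'+\delta'\le(e^{\epsilon/2}+\epsilon/2)P'\le e^\epsilon P' .$$
All other integer vectors have data-independent probabilities. So the algorithm is $(\epsilon,0)$-DP. □

## 6. Lower Bounds

In this section $R=l/(4\rho)$. Every instance has a $k$-sparse minimizer $x^*$ with $\nabla f(x^*)=0$, and satisfies Assumption 2 at every sparsity level.

### 6.1. The Cost of Privacy

Group privacy is the usual tool for packing lower bounds [24]. We combine it with a divergence bound that accounts for the number of records read. The reduction from mean estimation is as in [7].

**Theorem 6.1.** *Let $d\ge n$, $0\le\delta\le n^{-2}$ and $n\epsilon\ge k\min\{\Lambda,\Gamma\}$. Consider an $(\epsilon,\delta)$-DP algorithm that reads at most $N\ge1$ records, and put*
$$m=\max\big\{N\log(1+n\epsilon/N),\ k\min\{\Lambda,\Gamma\}\big\}\le n\epsilon .$$
*On some instance satisfying Assumptions 1–3 with $L=\beta=\rho$,*
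$$E\|\hat x-x^*\|^2\ge c\,\frac{l^2}{\rho^2}\,\alpha_*^2\Big(\frac{n\epsilon}m\Big)^2 .$$

*Proof.* Use the losses $f_z(x)=\frac\rho2\|x-Rz\|^2$ with $\|z\|\le1$. Then $x^*$ is $R$ times the mean record.

Put $H=\min\{\Gamma,k\Lambda\}\ge\log n$, $r=\lceil H/\Lambda\rceil\le k$ and $k'=\lfloor k/r\rfloor$. Checking the cases $\Gamma\le\Lambda$ and $\Gamma>\Lambda$ gives
$$\tfrac14k\min\{\Lambda,\Gamma\}\le k'H\le k\min\{\Lambda,\Gamma\}\le m .$$
It therefore suffices to prove the lower bound $cR^2k'H^2/m^2$, which is at most $cR^2$.

For $n$ below an absolute constant, this follows from privacy on two adjacent datasets whose minimizers are $R/n$ apart. So assume that $n$, and hence $H$, is large.

*The instances.* Form $k$ disjoint groups of $\lfloor d/k\rfloor$ coordinates. A *symbol* of a group is one of its coordinates together with a sign. There are $m_0=2\lfloor d/k\rfloor$ symbols per group, and $\log m_0\ge0.4\Lambda$. Draw one symbol per group, uniformly and independently.

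Form $k'$ disjoint blocks of $r$ groups each. Let $v_i$ be the unit vector with entries $\pm r^{-1/2}$ at the symbols of block $i$. Put $\theta=H/(100m)$, so that $k'\theta\le1/100$. Each record independently equals $v_i$ with probability $\theta$ for each $i$, and equals zero otherwise.

*Decoding fails.* Decode each group from the entry of $\hat x$ of largest magnitude in that group. Fix a block $i$, and let $\mathcal E$ be the event that at most $r/8$ of its symbols are decoded wrongly. Let $\mathbb P_t$ be the joint law when the probability of $v_i$ is lowered to $t$ and the remaining mass is moved to zero.

Under $\mathbb P_0$, the output is independent of the symbols of block $i$. Hence
$$\mathbb P_0(\mathcal E)\le\sum_{j\le r/8}\binom rj m_0^{-7r/8}\le2^{0.544r}m_0^{-7r/8}\le m_0^{-0.33r}\le e^{-H/8}.$$

Let $\theta'=\theta/(1+n\epsilon/N)$. Since $x/(1+x)\le\log(1+x)$, we have $n\epsilon\theta'\le\theta m$. A dataset from $\mathbb P_{\theta'}$ can be obtained from one drawn from $\mathbb P_0$ by turning each zero record into $v_i$, independently with probability at most $2\theta'$. Conditionally on the first dataset and the symbols, the number $X$ of changes satisfies $Ee^{\epsilon X}\le e^{4n\epsilon\theta'}$.

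Applying Definition 1 $X$ times raises a probability $P$ to at most $e^{\epsilon X}(P+n\delta)$. Since $n\delta\le e^{-\Gamma/3}$, we get
$$\mathbb P_{\theta'}(\mathcal E)\le e^{4\theta m}\big(\mathbb P_0(\mathcal E)+n\delta\big)\le2e^{4\theta m-H/8}.$$

Given the symbols, each newly read record adds at most $\theta\log(\theta/\theta')$ to the KL divergence between the transcripts under $\mathbb P_\theta$ and $\mathbb P_{\theta'}$. The total is at most $\theta m$. By data processing,
$$\mathbb P_\theta(\mathcal E)\,\big(H/8-4\theta m-\log2\big)\le\theta m+\log2 .$$
As $\theta m=H/100$ and $H$ is large, $\mathbb P_\theta(\mathcal E)\le1/2$.

*The error.* We have $n\theta\ge H/100$, so $v_i$ occurs at least $n\theta/2$ times with probability at least $3/4$. In that case the nonzero entries of $x^*$ in block $i$ have magnitude at least $R\theta/(2\sqrt r)$. A wrongly decoded group contributes at least half the square of this magnitude to the error.

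Thus, with probability at least $1/4$, block $i$ contributes at least $R^2\theta^2/64$. Summing over the $k'$ blocks completes the proof. □

### 6.2. The Cost of Optimization

The next bound does not assume privacy. Unlike the constructions of [26], it uses a single coordinate, with nonconvex losses and a well-conditioned average. Its second statement is the standard sampling bound, as in [21].

**Theorem 6.2.** *Consider a randomized algorithm that makes at most $N$ evaluations, where $1\le N\le cn^{3/2}$. On some instance satisfying Assumptions 1 and 2 with $L=3\rho$,*
$$E\|\hat x-x^*\|^2\ge\frac{c\,l^2}{\rho^2N}\,e^{-CN/n}.$$
*If $1\le N\le cn$, the lower bound $cl^2/(\rho^2N)$ holds also under Assumption 3 with $\beta=\rho$.*

*Proof.* Fix a smooth function $\varphi$ supported in $(-1,1)$ such that $|\varphi'|,|\varphi''|\le\frac12$ and $\varphi(t)=-\eta t$ on $[-\frac12,\frac12]$. Here $\eta\in(0,\frac14]$ is an absolute constant.

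Put $m=2+\lceil32N/n\rceil$. Choose $\gamma\in\big[\frac1{8\sqrt{Nm}},\frac1{4\sqrt{Nm}}\big]$ so that $n\gamma$ is an integer of the same parity as $n$. This is possible because $N\le cn^{3/2}$.

*The instances.* Take a binary tree of depth $m$. A node $v$ at depth $j$ has radius $r_v=\gamma\eta^j$, a center $o_v$, and the interval $I_v=(o_v-r_v,o_v+r_v)$. The root has center $0$, and the children of $v$ have centers $o_v\pm\eta r_v$.

Independently for each internal node $v$, draw a uniform sign $\omega_v$. Then draw signs $(\chi_{z,v})_{z\in[n]}$ uniformly subject to $\sum_z\chi_{z,v}=n\gamma\omega_v$. On the unit ball define
$$F_z(x)=\frac12\|x\|^2+\frac1\gamma\sum_v\chi_{z,v}\,r_v^2\,\varphi\Big(\frac{x_1-o_v}{r_v}\Big).$$

The nodes whose intervals contain $x_1$ form a path from the root, so $\|\nabla F_z\|\le1+\frac23$. The intervals of the children of $v$ lie in the region where the summand of $v$ is linear. Hence at most one summand has a nonzero second derivative at any point. The average $F$ of the $F_z$ therefore satisfies $\frac12\mathbf I\preceq\nabla^2F\preceq\frac32\mathbf I$.

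Following the signs $\omega_v$ from the root leads to a leaf $v^*$, and $\nabla F(o_{v^*}\mathbf e_1)=0$. The losses $f_z(x)=2\rho R^2F_z(x/R)$ satisfy the assumptions. Leaf centers are at least $2\gamma\eta^m$ apart. So it suffices to show that the algorithm cannot identify $v^*$ with probability above $3/4$. The error is then at least
$$\tfrac14R^2\gamma^2\eta^{2m}\ge cR^2N^{-1}e^{-CN/n}.$$

*A comparison experiment.* Work in the rescaled variable. A query $(z,x)$ *hits* $v$ if $x_1\in I_v$. Let the query reveal $\chi_{z,v}$ for each internal node that it hits. These signs determine the value and the gradient. Once an internal node has been hit at least $n/4$ times, call it *exposed* and reveal $\omega_v$.

Suppose that $n_+$ positive and $n_-$ negative signs of an unexposed node have been seen. Given $\omega_v$, the next unseen sign is positive with probability
$$\frac{n(1+\gamma\omega_v)/2-n_+}{n-n_+-n_-}.$$
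Define a law $\mathbb Q$ by setting $\gamma=0$ in this formula for unexposed nodes, and keeping the formula for exposed nodes. This is consistent, because at exposure at most $\lceil n/4\rceil\le n(1-\gamma)/2$ signs have been seen.

The modified probabilities lie in $[\frac13,\frac23]$ and differ from the true ones by at most $2\gamma/3$. Each revealed sign therefore contributes at most $2\gamma^2$ to the KL divergence between the joint laws of $\omega$ and the transcript. The total is at most $2Nm\gamma^2\le1/8$. By Pinsker's inequality, the two laws are within total variation $1/4$.

*Progress under $\mathbb Q$.* The signs $\omega_v$ of unexposed nodes are independent and uniform given the transcript. The exposed set is closed under taking ancestors. When one query exposes several nodes, we reveal them from the top down.

Call the first unexposed node on the path to $v^*$ the *frontier*, and let $\Phi\ge0$ be the number of queries that have hit it. A query raises $\Phi$ by at most one. When the frontier is exposed, it moves to a uniformly random child. The two children have disjoint intervals, so this lowers $\Phi$ by at least $n/8$ in expectation.

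The expected final depth of the frontier is thus at most $8N/n$. By Markov's inequality, the depth is at most $m-2$ with probability at least $3/4$. In that case $v^*$ is conditionally uniform over at least four leaves. The success probability is therefore at most $1/2$ under $\mathbb Q$, and at most $3/4$ under the true law.

*Smooth losses.* Use a single node, take $m=1$ in the choice of $\gamma$, and let $f_z(x)=\frac\rho2\|x-R\chi_z\mathbf e_1\|^2$. Then $x^*=R\gamma\omega\mathbf e_1$. If $N\le cn$, the node is never exposed. By the same comparison, $\omega$ is guessed with probability at most $3/4$. □

### 6.3. Optimality of the Two Algorithms

Fix a sufficiently large constant $A$. Consider the $(\epsilon,\delta)$-DP algorithms whose mean squared error is at most $Al^2\alpha_*^2/\rho^2$ on all instances with $\nabla f(x^*)=0$. Let $N^\star$ be the least worst-case number of evaluations among them.

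**Corollary 6.3.** *Let $d\ge n$, $0\le\delta\le n^{-2}$ and $n\epsilon\ge C_Ak\min\{\Lambda,\Gamma\}$, where $C_A$ depends only on $A$.*

*(i) Under Assumptions 1 and 2, for every $\kappa\ge1$, the minimax error over instances with $\nabla f(x^*)=0$ is $\Theta(l^2\alpha_*^2/\rho^2)$, with absolute constants.*

*(ii) Under Assumptions 1 and 2, for each fixed $\kappa\ge3$,*
$$N^\star=\Theta\Big(n\epsilon+n\log\Big(1+\frac1{n\alpha_*^2}\Big)\Big).$$

*(iii) Under Assumptions 1–3, uniformly over $1\le\bar\kappa\le c\,\alpha_*^{-1/3}$,*
$$N^\star=\Theta\big(\min\{n,\ n\epsilon+\alpha_*^{-2}\}\big).$$

*Proof.* The upper bounds are Theorem 5.4. Every algorithm reads at most $n$ records, so Theorem 6.1 gives (i).

Theorem 6.1 also forces $m\ge n\epsilon\sqrt{c/A}$ for any algorithm with the required error. For large $C_A$, this gives $N^\star\ge c_An\epsilon$.

For (ii), suppose first that $N^\star\le cn^{3/2}$. Theorem 6.2 and the inequality $1+xe^{Cx}\le e^{(C+1)x}$ give
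$$e^{(C+1)N^\star/n}\ge1+\frac c{An\alpha_*^2},$$
which yields the logarithmic term. If $N^\star>cn^{3/2}$, that term is $O(N^\star)$ because $\alpha_*\ge1/n$.

For (iii), the second statement of Theorem 6.2 gives $N^\star\ge c_A\min\{n,\alpha_*^{-2}\}$. □

For example, take $\epsilon=1$, $\delta=n^{-2}$, $k\le n^{0.99}$ and fixed condition numbers of at least $3$. Optimal private accuracy then costs $\Theta(n\log n)$ evaluations for Lipschitz losses, and $\Theta(n)$ for smooth losses.

## 7. Conclusions

Private sparse empirical risk minimization can be solved with an error free of the condition number, under both approximate and pure DP. Corollary 6.3 identifies the optimal error and its cost in gradient evaluations.

Some questions remain. Our privacy lower bound requires $n\epsilon\ge k\min\{\Lambda,\Gamma\}$. Below this threshold the upper bounds still hold, but we have not determined the exact logarithmic factors, and fingerprinting methods [23] may be needed. We have also not shown that the growth in $\kappa$ of the complexity of DP-AMD-HT is necessary. Finally, the numerical constants are large, including the one in Assumption 2, and we make no claim about practical performance.
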